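# How Much Can the Right Norm Achieve? Sharp Limits for Detecting Spiky Changes in Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastian (2025) compares cusum tests for a change in the mean of a functional time series and treats spiky changes with the supremum norm or with a power enhancement component. Both need a spike of height at least of order $n^{-1/2}$. We determine how far this can be improved for spikes of width $w=n^{-\gamma}$. The errors have $p>2$ moments, are $\beta$-mixing at a polynomial rate $b>p/(p-2)$, and are mean square Hölder continuous of order $\alpha\in(1/2,1]$. For cusum tests with non-random norms and critical values we find the exact exponent reached by the best norm. It has three regimes, and no test with a convex acceptance region does better. Among all tests the detection boundary is of order $w^\alpha\sqrt{\log(1/w)/n}$, and for independent errors we find its exact constant. A new power enhancement component attains this boundary without knowledge of any parameter. For every finite $b$, all the cusum tests above miss it by a power of $n$ in the worst case.

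## 1 Introduction

**Detection of Spiky Changes.** We observe continuous curves
$$X_i=\mu+d\,\mathbb 1\{i>k^*\}+\epsilon_i,\qquad i=1,\dots,n,$$
on $[0,1]$, where $k^*=\lfloor ns^*\rfloor$ for a fixed $s^*\in(0,1)$ and the errors are stationary. The aim is to test $H_0:d=0$. A change is spiky if its $L^1$ norm is small compared with its supremum norm, so we consider the alternatives
$$\mathcal D(h,w)=\{d\in C[0,1]:\ \|d\|_\infty\ge h,\ \|d\|_1\le w\|d\|_\infty\}.$$
We call $h$ the height and $w$ the width. The shape and position of the spike are arbitrary.

**Cusum Statistics and Their Norms.** Every seminorm $\mathcal N$ gives a test statistic
$$T_n(\mathcal N)=\sqrt n\max_{0\le k\le n}\mathcal N\big(\mathbb U_n(k)\big),\qquad \mathbb U_n(k)=\frac1n\Big(\sum_{i\le k}X_i-\frac kn\sum_{i\le n}X_i\Big).$$
Bastian (2025) recommends the $L^1$ norm in general, and the supremum norm for spikes under light tails. His Theorem 5.3 protects the $L^1$ test against spikes by adding a thresholded supremum norm statistic. We ask how much more could be gained from another norm, and how much from an arbitrary test.

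**Literature Review.** Fully functional cusum tests were developed by Sharipov et al. (2016) and Aue et al. (2018) for the $L^2$ norm, and by Dette et al. (2020) for the supremum norm. Heinrichs and Rodríguez (2026) allow any continuous seminorm, and their simulations favour the supremum norm over the $L^2$ norm for localized changes. Kirch et al. (2026) and Zhao and Feng (2026) weight the cusum process by a regularized covariance. Wegner and Wendler (2024) use spatial signs for robustness. Power enhancement is due to Fan et al. (2015), and Kock and Preinerstorfer (2023) compare $p$-norm tests in high dimensions. We know of no earlier lower bound for functional cusum tests that ranges over all norms, and of no detection boundary for $\mathcal D(h,w)$.

Several of our ideas have precedents in other models.

- Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001) obtain exact constants for Hölder signals in white noise. We use their extremal function and their method of mixing over disjoint bumps. In our problem the smoothness belongs to the noise, whose law is unknown.
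- Correlated noise can make signals easier to find; see Hall and Jin (2010), Delaigle and Hall (2012) and Enikeeva et al. (2020).
- Catoni (2012) reaches Gaussian constants under a variance bound by limiting the influence of large values. Li et al. (2023) use robust statistics for sparse changes in heavy tailed vectors.
- Rare long runs are a familiar source of sharp examples under mixing (Doukhan et al., 1994).
- Our bound for convex tests is in the spirit of the lower bounds for linear estimators in Donoho and Johnstone (1998).

**Main Contributions.** The results concern widths $w=n^{-\gamma}$ and the worst case over the error class of Assumption 2.1.

i) We prove a lower bound for cusum tests that holds for every non-random seminorm and critical value. The modulus of continuity attains it up to a factor $\log n$.

ii) We extend this lower bound to all tests with a convex acceptance region.

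iii) We find the detection boundary among all tests, up to a constant under mixing and with the exact constant under independence.

iv) We construct one power enhancement component that attains this boundary for all parameter values. It is also sharp for independent Brownian errors, which are used in the simulations of Bastian (2025).

**Detailed Explanation of Contributions.** A spike produces a large increment over a distance of order $w$, while the errors move by only about $w^\alpha$ over that distance. Narrow spikes are therefore easier to detect than wide ones of the same height. Monotone norms, such as the $L^1$, $L^2$ and supremum norms, cannot use this fact.

A norm built from increments can use it, but only in part. The errors may contain rare spikes of their own, and after averaging these look like a change. To reach the boundary, the increments have to be processed nonlinearly before they are averaged.

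**Structure of the Paper.** Section 2 gives the assumptions. Section 3 treats cusum tests and Section 4 arbitrary tests. Section 5 compares the results and gives the enhancement component. All proofs are in Section 6.

## 2 $C[0,1]$ valued errors

**Assumption 2.1.** Fix $p>2$, $b\in(p/(p-2),\infty]$, $\alpha\in(1/2,1]$ and $L,M>0$. The class $\mathcal E$ consists of all centered, strictly stationary sequences in $C[0,1]$ with the following properties.

- E1) $\mathbb E\|\epsilon_1\|_\infty^p\le M^p$.
- E2) The $\beta$-mixing coefficients satisfy $\beta(k)\le k^{-b}$. For $b=\infty$ this is read as independence.
- E3) $\mathbb E|\epsilon_1(t)-\epsilon_1(u)|^2\le L^2|t-u|^{2\alpha}$ for all $t,u$.

**Discussion of the Assumptions.** Every error sequence allowed in Theorem 5.3 of Bastian (2025) lies in one of these classes. Conversely, for large $b$ every member of $\mathcal E$ satisfies the error assumptions of that theorem.

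From now on $w=n^{-\gamma}$ with $\gamma>0$ fixed. We use two notions.

A sequence of tests **detects height $h_n$** if its rejection probability tends to $0$ for $d=0$ and to $1$ for $d\in\mathcal D(h_n,w)$. Both limits are to hold uniformly in $\mu$, $d$ and the error law in $\mathcal E$.

A sequence of seminorms $\mathcal N_n$ is **blind to height $h_n$** if there are error laws in $\mathcal E$ and changes $d_n\in\mathcal D(h_n,w)$, both depending on $n$, such that
$$\sup_{c\in\mathbb R}\big|\mathbb P_{d_n}(T_n(\mathcal N_n)>c)-\mathbb P_0(T_n(\mathcal N_n)>c)\big|\to0 .$$
In that case power and size agree asymptotically, even if the critical value is computed from the true error law.

Seminorms are non-random and may depend on all parameters. They need only be finite on smooth functions, so Sobolev and Hölder norms are included.

## 3 Change Point Detection: Cusum tests

A seminorm is *monotone* if $|f|\le|g|$ implies $\mathcal N(f)\le\mathcal N(g)$. Examples are weighted $L^q$ and Orlicz norms, the supremum norm, and their sums and maxima.

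**Theorem 3.1.** *Under Assumption 2.1, every sequence of monotone seminorms is blind to heights $h_n=o(n^{-1/2})$. The supremum norm test, with suitable critical values, detects height $h_n$ if $h_n/(n^{-1/2}\log n)\to\infty$.*

For general seminorms put
$$\theta=b\Big(1-\frac2p\Big)>1,\qquad \nu=\frac b{b+1},\qquad \gamma_1=\frac{\nu(1/2-1/p)}{\alpha},\qquad \gamma_2=\frac{\nu(1/2-1/p)}{\alpha-1/2},$$
with $1/\theta=0$ and $\nu=1$ if $b=\infty$. Define the continuous function
$$\rho=\rho(\gamma)=\begin{cases}\frac12+\alpha\big(1-\frac1\theta\big)\gamma,&\gamma\le\gamma_1,\\[2pt] \nu\big(1-\frac1p\big),&\gamma_1\le\gamma\le\gamma_2,\\[2pt] \frac\nu2+\big(\alpha-\frac12\big)\gamma,&\gamma\ge\gamma_2.\end{cases}$$
The modulus of continuity $\omega_\delta(f)=\sup_{|t-u|\le\delta}|f(t)-f(u)|$ is a seminorm.

**Theorem 3.2.** *Let Assumption 2.1 hold.*

1. *Every sequence of seminorms is blind to heights $h_n=o(n^{-\rho})$.*
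2. *The test based on $T_n(\omega_{2w})$, with suitable critical values, detects height $h_n$ if $h_n/(n^{-\rho}\log n)\to\infty$.*

In the first regime, many rare runs of a small spike inflate the long run variance of the increments. In the second, a single run suffices, which is as long as E2) permits and as high as E1) permits. In the third, its height is limited by E3), which notices a randomly placed spike only with probability about $w$.

Weighted cusum, moving sum and multiscale tests with fixed thresholds all have convex acceptance regions. They face the same limit.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $h_n=o(n^{-\rho})$. No sequence of non-randomized tests with convex acceptance regions in $C[0,1]^n$ detects height $h_n$.*

## 4 Change Point Detection: Arbitrary tests

Let $u_n=(ns^*(1-s^*))^{-1/2}$ and
$$h_n^*=L\Big(\frac{(1+\alpha)w}{2\alpha}\Big)^{\alpha}u_n\sqrt{2\log(1/w)},\qquad h_n^{B}=\frac34\sqrt w\;u_n\sqrt{2\log(1/w)} .$$

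**Theorem 4.1.** *The class $\mathcal E$ contains an iid Gaussian sequence, not depending on $n$ or $\gamma$, with the following property. If $h_n\le(1-\eta)h_n^*$ for some $\eta\in(0,1)$, then every sequence of tests satisfies*
$$\inf_{\mu,\ d\in\mathcal D(h_n,w)}\mathbb P_{\mu,d}(\text{reject})\le\mathbb P_{0,0}(\text{reject})+o(1).$$
*For iid standard Brownian errors the same holds with $h_n^B$ in place of $h_n^*$.*

The tests in this theorem may use $k^*$ and the error law. The following test uses neither, and it uses none of $p,b,\alpha,L,M,\gamma$.

**Definition of the Test.** Put
$$q=\lceil\log n\rceil,\qquad j_n=\lceil\log^3n\rceil,\qquad l=\lceil\sqrt n/\log^3n\rceil,\qquad g=\lceil\sqrt n/\log^4n\rceil .$$
The curves $X_g,X_{2g},\dots,X_{qg}$ form a pilot sample. The times after $qg$ are filled with as many blocks $\mathcal B_1,\dots,\mathcal B_N$ of length $l$ as possible, each preceded by a gap of length $g$.

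*Contrasts.* For $1\le j\le j_n$ and $t=i2^{-j}\in[0,1]$ we use the functionals
$$\phi(f)=f(t+2^{-j})-f(t)\quad(t<1),\qquad\qquad \phi(f)=f(t)-\frac1{|I|}\int_If, \tag{1}$$
where $I=[t-r,t+r]\cap[0,1]$ and $r\in\{1,\dots,q\}\cdot2^{-j}$. Each of them carries the penalty
$$x_\phi=\log\big(1+\min(i,2^j-i)\big)+\sqrt{\log n}.$$

*Clipping.* For $e\in\{1,\lceil q/4\rceil\}$ take the interval from the $e$-th smallest to the $e$-th largest pilot value of $\phi$. Let $c$ be its midpoint and $R$ its length. Let $\psi(y)$ be $(y-c)/R$ clipped to $[-1,1]$, with $\psi(y)=\operatorname{sgn}(y-c)$ if $R=0$. Define
$$V_a=\frac1l\sum_{i\in\mathcal B_a}\psi(\phi(X_i)),\qquad C_k=\sum_{a\le k}V_a-\frac kN\sum_{a\le N}V_a,$$
and let $\hat v^2$ be the unbiased sample variance of $V_1,\dots,V_N$.

*Decision.* We reject if
$$|C_k|>\hat v\sqrt{2x_\phi\,k(N-k)/N}+4x_\phi \tag{2}$$
for some $\phi$, some $e$ and some $k\in\{\lfloor aN/q\rfloor:1\le a<q\}$, or if
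$$\omega_{2^{-j_n}}(X_n-X_1)>\exp(-\log^2n). \tag{3}$$
Rule (3) catches spikes that fall between the points of the finest grid.

**Theorem 4.2.** *Let Assumption 2.1 hold and let $\eta>0$. The test (2)–(3) detects height $h_n$ whenever $h_n\ge(1+\eta)\Lambda_bh_n^*$, where*
$$\Lambda_\infty=1,\qquad \Lambda_b=18\Big(1+8\sum_{k\ge1}k^{-b}\Big)^{1/2}\quad(b<\infty).$$
*For iid standard Brownian errors its size tends to $0$, and its power tends to $1$ uniformly over $\mathcal D((1+\eta)h_n^B,w)$.*

Thus $h_n^*$ is the exact boundary for independent errors, and $h_n^B$ is the exact boundary for Brownian errors.

## 5 Power Comparison and Enhancement

Up to logarithmic factors, the smallest heights that can be detected over $\mathcal E$ are as follows.

| Tests | Height |
|---|---|
| cusum with the best monotone norm | $n^{-1/2}$ |
| cusum with the best seminorm, or the best convex test | $n^{-\rho(\gamma)}$ |
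| all tests | $n^{-1/2-\alpha\gamma}$ |

We always have $\rho(\gamma)>1/2$. If $b<\infty$, then $\rho(\gamma)<1/2+\alpha\gamma$ for every $\gamma>0$. For independent errors this second inequality holds exactly when $\gamma>\gamma_1$. For example, $p=4$, $b=19$, $\alpha=1$ and $\gamma=0.4$ give the three exponents $0.5$, $0.7125$ and $0.9$.

The enhanced test of Bastian (2025) does not get beyond the first row. To see this, take the errors from the proof of Theorem 3.1 and a change with $\|d\|_\infty=o(n^{-1/2})$. The $L^1$ statistic moves by $o(1)$. The enhancement component vanishes with probability tending to one, because its threshold diverges while the supremum norm statistic is tight. With its asymptotic critical value, the test therefore has limiting power equal to its level.

**Power enhancement.** Let $\tilde J_n=\infty$ if (2) or (3) occurs, and $\tilde J_n=0$ otherwise. Theorems 4.1 and 4.2 give the following.

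**Corollary 5.1.** *Let Assumption 2.1 hold, and add $\tilde J_n$ to any test statistic, for example the $L^1$ statistic with its bootstrap critical value. The power never decreases, the size changes by $o(1)$ uniformly over $\mathcal E$, and the power tends to one uniformly over $\mathcal D((1+\eta)\Lambda_bh_n^*,w)$. No enhancement of a test with asymptotic size below one achieves these properties over $\mathcal D((1-\eta)h_n^*,w)$.*

**Remark 5.2.**

i) The effect is visible in the design of Bastian (2025) with Brownian errors, $n=100$, $s^*=1/2$ and $d(t)=0.4\exp(-100(t-0.5)^2)$. The powers reported there are $0.080$ for the $L^1$ test, $0.114$ for the enhanced test and $0.282$ for the supremum norm test. The second contrast in (1), with $t=0.5$ and $r=0.2$, separates the two sample means by about $6.1$ standard deviations. This figure assumes a known position and date.

ii) Section 3 does not cover norms or critical values estimated from the data. Theorem 4.1 does.

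iii) We do not determine the logarithmic factors in Section 3, or the exact constant for $b<\infty$. The test (2)–(3) is tuned for the asymptotic proof and scans quasi-polynomially many contrasts. We make no claim about its finite sample performance.

## 6 Proofs

Implied constants may depend on $p,b,\alpha,L,M,\gamma$ and $s^*$. Stochastic orders are uniform over $\mathcal E$.

### 6.1 Some standard facts

**(F1)** (Berbee, 1979.) Take $k$ blocks of the error sequence, each starting at least $g$ steps after the previous one ends. They can be coupled with independent blocks having the same laws, so that all blocks agree with probability at least $1-(k-1)\beta(g)$.

**(F2)** (Davydov, 1968.) If $Y$ and $Y'$ are functions of $\epsilon_i$ and $\epsilon_{i+k}$, then $|\operatorname{Cov}(Y,Y')|\lesssim\beta(k)^{1-2/p}\|Y\|_{L^p}\|Y'\|_{L^p}$. If $|Y|,|Y'|\le1$, then $|\operatorname{Cov}(Y,Y')|\le4\beta(k)$.

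**(F3)** (Bernstein's inequality.) Let $S$ be a sum of independent centered variables bounded by $B$. Then $\mathbb P(|S|>\sqrt{2x\operatorname{Var}S}+Bx/3)\le2e^{-x}$.

**(F4)** (Maurer and Pontil, 2009, Theorem 10, rescaled.) For $N\ge2$ iid variables in $[-1,1]$ with variance $v^2$ and sample variance $\hat v^2$, we have $\mathbb P(v>\hat v+2\sqrt{2x/(N-1)})\le e^{-x}$.

**(F5)** (Lévy's inequalities; Ledoux and Talagrand, 1991, Proposition 2.3.) Let $S$ be a finite sum of independent symmetric vectors $Y_j$, let $S'$ be a sum of a fixed subset of them, and let $\mathcal N$ be a seminorm. Both $\mathbb P(\max_j\mathcal N(Y_j)>1)$ and $\mathbb P(\mathcal N(S')>1)$ are at most $2\mathbb P(\mathcal N(S)>1)$.

### 6.2 Errors with rare runs of spikes

Fix a smooth $f$ supported in $(0,1)$ with $0\le f\le\max f=1$. Put $K=\lfloor1/w\rfloor$ and $f_v(t)=f(t/w-v+1)$ for $1\le v\le K$. These functions have disjoint supports, and $hf_v\in\mathcal D(h,w)$.

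Let $\mathcal V\subset\{1,\dots,K\}$ be nonempty and let $\tau\in(0,1]$. Let $m$ be the largest power of two not exceeding $\tau^{-1/b}$, so $m=1$ if $b=\infty$. Put
$$\pi=\frac\tau{2m},\qquad H=c_0\min\big\{\tau^{-1/p},\ w^\alpha(|\mathcal V|/\tau)^{1/2}\big\},$$
$$\epsilon_i=H\sum_{j=i-m+1}^{i}B_jA_jf_{v_j}. \tag{4}$$
Here the $B_j$ are Bernoulli($\pi$), the $A_j$ have a common symmetric law on $[-1,1]$, and the $v_j$ are uniform on $\mathcal V$. All these variables are independent. When $B_j=1$ we say that a run starts at time $j$.

**Lemma 6.1.** *For a sufficiently small constant $c_0$, all sequences (4) belong to $\mathcal E$.*

*Proof.* The sequence is stationary and centered. Since $m\pi\le1$,
$$\mathbb E\|\epsilon_1\|_\infty^p\le H^p\,\mathbb E[\mathrm{Bin}(m,\pi)^p]\lesssim H^p\tau\le c_0^p .$$
For given $t,u$, at most two indices $v$ have $f_v(t)\ne f_v(u)$. Each of them satisfies $|f_v(t)-f_v(u)|\lesssim(|t-u|/w)^\alpha$. Hence
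$$\mathbb E|\epsilon_1(t)-\epsilon_1(u)|^2\lesssim H^2\tau|\mathcal V|^{-1}(|t-u|/w)^{2\alpha}\le c_0^2|t-u|^{2\alpha}.$$

For $k\ge m$ we have $\beta(k)=0$. For $k<m$, replace the variables with $j\le0$ by independent copies. This gives a copy of $(\epsilon_i)_{i\ge k}$ that is independent of $(\epsilon_i)_{i\le0}$. It differs from the original with probability at most $2m\pi$. Thus $\beta(k)\le\tau\le m^{-b}\le k^{-b}$. ∎

We use two choices of the parameters. In both, $m\asymp\tau^{-1/b}$ and $\pi\asymp\tau^{1/\nu}$.

**Choice I**, for $\gamma<\gamma_1$. Take $|\mathcal V|=1$ and $\tau\asymp n^{-\nu\gamma/\gamma_1}$. Then $\tau^{1/2-1/p}\asymp w^\alpha$, so the two terms in $H$ have the same order, and $\sqrt m\asymp w^{-\alpha/\theta}$. Therefore
$$n\pi\asymp n^{1-\gamma/\gamma_1},\qquad Hm\sqrt{\pi/n}\asymp n^{-\rho},\qquad \tau H\asymp n^{-\rho(\gamma_1)\gamma/\gamma_1}\ge n^{-\rho}. \tag{5}$$
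The last inequality holds because $\rho$ is affine on $[0,\gamma_1]$ and $\rho(0)>0$.

**Choice II**, for $\gamma\ge\gamma_1$. Take $|\mathcal V|=K$ and $\tau\asymp n^{-\nu}$. Then
$$n\pi\asymp1,\qquad m/n\asymp\tau,\qquad \tau H\asymp\min\{n^{-\nu(1-1/p)},\ w^{\alpha-1/2}n^{-\nu/2}\}=n^{-\rho}. \tag{6}$$

### 6.3 Theorems 3.1 and 3.2: Lower bounds

Let $T^0$ and $T^d$ be the statistic $T_n(\mathcal N_n)$, computed from the same errors without and with the change $d$. Then $|T^d-T^0|\le\delta:=\sqrt n\,\mathcal N_n(d)$, and so
$$\sup_c|\mathbb P(T^d>c)-\mathbb P(T^0>c)|\le\sup_x\mathbb P(x-2\delta<T^0\le x). \tag{7}$$

**Monotone seminorms.** Let $\epsilon_i=c_0Z_i\mathbf 1$, where the $Z_i$ are iid standard normal and $\mathbf 1$ is the constant function. Take $d=h_nf_1$, so that $\delta\le\sqrt n\,h_n\mathcal N_n(\mathbf 1)$. If $\mathcal N_n(\mathbf 1)=0$, the right side of (7) vanishes. Otherwise $T^0/(c_0\mathcal N_n(\mathbf 1))$ converges in law to the supremum of the absolute value of a Brownian bridge. This law is continuous and $\sqrt n\,h_n\to0$, so (7) tends to zero.

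**General seminorms.** Let $v_*$ minimize $\mathcal N_n(f_v)$ over $1\le v\le K$, and take $d=h_nf_{v_*}$. If the minimum is zero, then $T^d=T^0$. Otherwise we rescale $\mathcal N_n$ so that the minimum is one. Then $\delta=\sqrt n\,h_n=o(n^{1/2-\rho})$. We use (4) with $A_j$ uniform on $[-1,1]$.

*Case $\gamma<\gamma_1$.* Take Choice I with $\mathcal V=\{v_*\}$. We have
$$\sum_{i\le k}\epsilon_i=Hm\Big(\sum_{j=1}^kB_jA_j+r_k\Big)f_{v_*},$$
where $|r_k|$ is at most the number of runs that start in $(-m,0]$ plus the number that start in $(k-m,k]$. Each count is binomial with mean at most one. Hence $\max_k|r_k|=O_{\mathbb P}(\log n)=o_{\mathbb P}(\sqrt{n\pi})$.

The variables $B_jA_j$ are bounded and $n\pi\to\infty$. By Donsker's theorem for triangular arrays, $T^0/(Hm\sqrt{\pi/3})$ has the same continuous limit as above. By (5), $\delta=o(Hm\sqrt\pi)$, so (7) tends to zero.

*Case $\gamma\ge\gamma_1$.* Take Choice II with $\tau=\lambda n^{-\nu}$ for a fixed $\lambda\ge1$. Constants may now depend on $\lambda$. We have $n\pi\ge\lambda/2$ and $m=o(n)$. For large $n$, some run therefore lies entirely in $\{1,\dots,n\}$ with probability at least $1-e^{-\lambda/4}$.

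Condition on all $B_j$ and $v_j$, and suppose that such a run exists. Let $Q$ be the number of runs that meet the sample. Then $T^0$ is a seminorm of their amplitude vector, which is uniform on $[-1,1]^Q$. Let $F$ be the conditional distribution function of $T^0$. We bound its increments in two ways.

First, a complete run with amplitude one changes $\mathbb U_n$ by $(Hm/n)(1-m/n)f_v$ between its two ends. Its coordinate vector thus has seminorm at least $\zeta:=Hm/(4\sqrt n)$. Given the other amplitudes, the values of this amplitude with $T^0\le x$ form a set of diameter at most $2x/\zeta$. Hence $F(x)\le x/\zeta$.

Second, scaling the set $\{T^0\le x\}\cap[-1,1]^Q$ by $a\in(0,1)$ shows that $F(ax)\ge a^QF(x)$. Hence $F(x)-F(x-2\delta)\le2Q\delta/x$ for $x>0$.

Together these bounds give
$$F(x)-F(x-2\delta)\le\min\{x/\zeta,\ 2Q\delta/x\}\le\sqrt{2Q\delta/\zeta}.$$
By (6), $\mathbb EQ=O(1)$ and $\delta/\zeta\to0$. So the upper limit of (7) is at most $e^{-\lambda/4}$. Letting $\lambda$ tend to infinity sufficiently slowly with $n$ completes the proof. ∎

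### 6.4 Theorems 3.1 and 3.2: Upper bounds

**Lemma 6.2.** *The partial sums $S_k=\epsilon_1+\dots+\epsilon_k$ satisfy*
$$\max_{k\le n}\omega_{2w}(S_k)=O_{\mathbb P}(n^{1-\rho}\log n),\qquad \max_{k\le n}\|S_k\|_\infty=O_{\mathbb P}(\sqrt n\log n).$$

*Proof.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $m=\lceil\lambda n^{1-\nu}\rceil$. By (F1) we may assume that the odd blocks are independent and that the even blocks are independent. The coupling fails with probability at most $(n/m)\beta(m)\le1/\lambda$. So it suffices to prove the lemma for the coupled sequence and fixed $\lambda\ge1$.

*A second moment bound.* Apply Doob's inequality to the odd and to the even block sums, and bound an incomplete block by its sum of absolute values. With E3) this gives
$$\mathbb E\max_k|S_k(t)-S_k(u)|^2\lesssim nm|t-u|^{2\alpha}.$$
There are $2^j$ dyadic increments at level $j$. Dyadic chaining therefore yields
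$$\mathbb E\max_k\omega_\delta(S_k)\lesssim\sqrt{nm}\sum_{2^{-j}\le2\delta}2^{j/2-j\alpha}\lesssim n^{1-\nu/2}\delta^{\alpha-1/2}. \tag{8}$$
With $\delta=2w$ this proves the first claim for $\gamma\ge\gamma_2$.

*An exponential bound.* By (8) with $\delta=n^{-A}$ and $A$ large, it suffices to consider $t,u$ on a grid of polynomial size with $|t-u|\le3w$. Put $G=n^{\nu/p}$, and let $\epsilon_i'$ be $\epsilon_i\mathbb 1\{\|\epsilon_i\|_\infty\le G\}$ minus its mean. By E1),
$$\mathbb E\sum_{i\le n}\|\epsilon_i-\epsilon_i'\|_\infty\lesssim nG^{1-p}=n^{1-\nu(1-1/p)} .$$
By (F2) and E3), the lag $k$ covariance of $\epsilon_i'(t)-\epsilon_i'(u)$ within a block is $O(\min\{w^{2\alpha},k^{-\theta}\})$. These bounds sum to $O(w^{2\alpha(1-1/\theta)})$. Each block sum is bounded by $4mG\asymp n^{1-\nu(1-1/p)}$.

Now apply (F3) to the odd and the even blocks, and take a union bound over $(k,t,u)$. We obtain
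$$\max_k\omega_{2w}(S_k)=O_{\mathbb P}\big(w^{\alpha(1-1/\theta)}\sqrt{n\log n}+n^{1-\nu(1-1/p)}\log n\big).$$
This is the first claim for $\gamma\le\gamma_2$. The same argument applied to $\epsilon_i'(t)$ gives the second claim, because its covariance bounds have a bounded sum and $\nu(1-1/p)>1/2$. ∎

Let $d\in\mathcal D(h_n,w)$. On an interval of length $2w$ that contains a maximizer of $|d|$, the average of $|d|$ is at most $\|d\|_\infty/2$. Hence $\omega_{2w}(d)\ge h_n/2$.

The change contributes $-(s^*(1-s^*)+o(1))d$ to $\mathbb U_n(k^*)$. By Lemma 6.2, the errors contribute $O_{\mathbb P}(n^{1/2-\rho}\log n)$ to $T_n(\omega_{2w})$. Any critical values with $n^{1/2-\rho}\log n\ll c_n\ll\sqrt n\,h_n$ therefore work. The supremum norm is treated in the same way. ∎

### 6.5 Theorem 3.3: Convex tests

The idea is to assemble the change from runs that the test is forced to accept. Suppose that tests with convex acceptance regions $\mathcal A_n$ detect height $h_n$. Take $\mu=0$, and take $\mathcal V$ as in Choice I or II, according to $\gamma$.

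**Step 1: A seminorm.** We work in the finite dimensional space $(\operatorname{span}\{f_v:v\in\mathcal V\})^n$. For an interval $Q\subset\mathbb Z$, let $e_{Q,v}$ be the vector with entry $f_v$ at the times in $Q\cap[1,n]$ and zero elsewhere.

The zero error sequence lies in $\mathcal E$. For large $n$, the symmetric convex set $\mathcal K=\mathcal A_n\cap(-\mathcal A_n)$ thus contains $0$ and none of the vectors $h_ne_{(k^*,n],v}$. By separation there are linear functionals $\ell_v$ on our space with
$$\ell_v(h_ne_{(k^*,n],v})=1,\qquad |\ell_v|\le1\ \text{on }\mathcal K .$$
Put $\mathcal N=\max_v|\ell_v|$. The sequences (4) are symmetric, so
$$\mathbb P\big(\mathcal N(\epsilon_1,\dots,\epsilon_n)>1\big)\to0 \tag{9}$$
uniformly over them.

**Step 2: Few runs are large.** Use (4) with Rademacher $A_j$ and $\tau_i=2^{-i}$ for $0\le i\le I$. Here $I$ is chosen so that $\tau_I$ has the order prescribed in Choice I or II. Write $m_i,\pi_i,H_i$ for the corresponding parameters. Then $m_0=1$, $\pi_0=1/2$ and $m_i/m_{i-1}\in\{1,2\}$.

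Call an interval $Q$ of length $m_i$ *bad* for $(i,v)$ if $\mathcal N(e_{Q,v})>1/H_i$, and *good* otherwise. Let $b_i(v)$ be the number of bad intervals, and let $\bar b_i$ be its average over $v\in\mathcal V$. The probability that no bad run occurs is at most $\exp(-\pi_i\bar b_i)$. By (9) and (F5) this probability tends to one. Hence
$$\max_i\pi_i\bar b_i\to0. \tag{10}$$

**Step 3: Decomposing the change.** Choose $v$ uniformly from $\mathcal V$. Independently, shift the dyadic grid of $\mathbb Z$ by a uniform element of $\{0,\dots,m_I-1\}$.

Start at level $I$ with the grid intervals of length $m_I$ that meet $(k^*,n]$. At level $i$, keep an interval if it is good for $(i,v)$ and contained in $(k^*,\infty)$. Otherwise, if $i\ge1$, pass to level $i-1$ those of its grid subintervals of length $m_{i-1}$ that meet $(k^*,n]$.

By (10), $b_0(v)=0$ with probability $1-o(1)$. On this event the kept intervals induce a partition of $(k^*,n]$, and so $1\le h_n\sum_{\text{kept}}\mathcal N(e_{Q,v})$. Therefore
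$$1-o(1)\le h_n\,\mathbb E\sum_{\text{kept}}\mathcal N(e_{Q,v}). \tag{11}$$

**Step 4: Levels below $I$.** A given interval of length $m_i$ belongs to the grid with probability $1/m_i$. By (10), the expected number of bad grid intervals at level $i$ is at most $1/(m_i\pi_i)=2/\tau_i$. At most one further interval is discarded because it straddles $k^*$.

The expected number of intervals kept at level $i-1$ is thus $O(1/\tau_{i-1})$, and each contributes at most $1/H_{i-1}$. Since $\tau_{i-1}H_{i-1}\ge\sqrt2\,\tau_iH_i$, the levels below $I$ contribute $O(1/(\tau_IH_I))$ in total. By (5) and (6) this is $O(n^\rho)$.

**Step 5: Level $I$.** Under Choice II there are $O(n/m_I)=O(1/\tau_I)$ intervals at this level. Their contribution is again $O(n^\rho)$.

Under Choice I we have $\mathcal N=|\ell_v|$. Let $Y$ be $\ell_v$ applied to the sum of the good runs at level $I$. It is a sum of independent symmetric variables bounded by one, so $\mathbb EY^4\le3(\mathbb EY^2)^2+\mathbb EY^2$. If $\mathbb EY^2>2$, the Paley–Zygmund inequality gives $\mathbb P(|Y|>1)\ge1/14$, which contradicts (9) and (F5). Hence
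$$\pi_IH_I^2\sum_{Q\text{ good}}\ell_v(e_{Q,v})^2=\mathbb EY^2\le2 .$$
At most $2n$ intervals of length $m_I$ meet $[1,n]$. By the Cauchy–Schwarz inequality, the expected contribution of level $I$ is at most $2\sqrt n/(m_IH_I\sqrt{\pi_I})$. By (5) this is $O(n^\rho)$.

In both cases (11) gives $1-o(1)\lesssim h_nn^\rho$, which contradicts $h_n=o(n^{-\rho})$. ∎

### 6.6 Theorem 4.1: Lower bound for all tests

**A likelihood ratio bound.** Suppose that the errors are iid Gaussian. Let $d_1,\dots,d_K\in\mathcal D(h_n,w)$ be orthogonal in their Cameron–Martin space, with common norm $D$. Pair $d_v$ with $\mu=-(1-k^*/n)d_v$. The likelihood ratio against $\mathbb P_{0,0}$ is
$$\mathcal L_v=\exp(aW_v-a^2/2),\qquad a^2=\frac{k^*(n-k^*)}nD^2,$$
where the $W_v$ are iid standard normal under $\mathbb P_{0,0}$.

For independent centered variables and $1\le r\le2$, we have $\mathbb E|\sum Y_v|^r\le2\sum\mathbb E|Y_v|^r$ (von Bahr and Esseen, 1965). If $a^2\le2(1-\eta)\log K$, this gives
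$$\mathbb E_{0,0}\Big|\frac1K\sum_v\mathcal L_v-1\Big|^{1+\eta}\le4K^{-\eta}e^{\eta(1+\eta)a^2/2}\le4K^{-\eta^3}. \tag{12}$$
For $K\to\infty$, the average power of any test over the $K$ alternatives is then at most its rejection probability under $\mathbb P_{0,0}$ plus $o(1)$.

**The Gaussian law.** The bump $\chi_r(t)=L(r^\alpha-|t|^\alpha)_+$ has Hölder constant $L$ and height $Lr^\alpha$. Moreover, $\|\chi_r\|_1/\|\chi_r\|_\infty=2\alpha r/(1+\alpha)$.

Let $r_j=e^{-\sqrt j}$. For each $j\ge j_0$, place $K_j=\lfloor1/(2r_jj(j+1))\rfloor$ non-overlapping translates $\chi_{j,v}$ of $\chi_{r_j}$ in $[1/(j+1),1/j]$. Define
$$\epsilon_1=\sum_{j\ge j_0}\sum_{v\le K_j}Z_{j,v}\chi_{j,v}$$
with iid standard normal $Z_{j,v}$. The supremum of the $j$-th inner sum has $L^p$ norm $O(r_j^\alpha j^{1/4})$, which is summable. So $\epsilon_1$ is continuous, and E1) holds for large $j_0$.

Suppose that $t$ and $u$ lie under different bumps, and let $z$ be a point separating these bumps. Since $2\alpha\ge1$,
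$$\mathbb E|\epsilon_1(t)-\epsilon_1(u)|^2\le L^2\big(|t-z|^{2\alpha}+|z-u|^{2\alpha}\big)\le L^2|t-u|^{2\alpha}.$$
In all other cases E3) follows from the Hölder bound for a single bump.

Take the smallest $j$ with $r_j\le(1+\alpha)w/(2\alpha)$. The two sides of this inequality are asymptotically equivalent, and $\log K_j\sim\log(1/w)$. The functions $d_v=h_n\chi_{j,v}/(Lr_j^\alpha)$ lie in $\mathcal D(h_n,w)$ and are orthogonal, with $D=h_n/(Lr_j^\alpha)$. Thus $a^2\le(2+o(1))(1-\eta)^2\log K_j$, and (12) applies.

**Brownian errors.** Take $\lfloor1/(3w)\rfloor$ non-overlapping translates of $h_n(1-|t|/r)_+^2$ with $r=3w/2$. They lie in $\mathcal D(h_n,w)$ and are orthogonal, with $D^2=\int(d_v')^2=16h_n^2/(9w)$. So (12) applies when $h_n\le(1-\eta)h_n^B$. ∎

### 6.7 Theorem 4.2: Size and power of the test

Since $b>1$, we have $(N+q)\beta(g)\to0$. By (F1) we may assume that the pilot curves and the blocks are all independent.

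Dyadic chaining gives $\mathbb E\,\omega_\delta(\epsilon_1)\lesssim\delta^{\alpha-1/2}$ on $\mathcal E$. For Brownian motion the bound $\delta^{1/4}$ holds instead. In both cases
$$\omega_{2^{-j_n}}(\epsilon_n-\epsilon_1)=o_{\mathbb P}(\exp(-\log^2n)). \tag{13}$$

**Size.** Let $d=0$. By (13), the probability of (3) tends to zero.

Fix $\phi,e,k$, and write $x=x_\phi$ and $\kappa=k(N-k)/N\le N/4$. Given the pilot sample, the $V_a$ are iid in $[-1,1]$, with some variance $v^2$. By (F3) and (F4), with probability at least $1-3e^{-x}$,
$$|C_k|\le v\sqrt{2x\kappa}+\tfrac23x\le\hat v\sqrt{2x\kappa}+\big(2\sqrt2+\tfrac23\big)x .$$
On this event (2) fails. The sum of $e^{-x_\phi}$ over all $\phi,e,k$ is $O(e^{-\sqrt{\log n}}\log^8n)$, which tends to zero.

**Power.** We first show that one sufficiently large contrast causes rejection. For Brownian errors, read $b=\infty$.

**Lemma 6.3.** *Fix $\Lambda>\Lambda_b$. Let $\phi$ be one of the contrasts (1), and let $\sigma>0$ satisfy $\mathbb E\phi(\epsilon_1)^2\le\sigma^2$. If*
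$$|\phi(d)|\ge\Lambda\sigma u_n\sqrt{2x_\phi}, \tag{14}$$
*then (2) occurs with probability tending to one, uniformly in $\phi,\sigma,\mu,d$ and the error law.*

*Proof.* By symmetry assume that $D=\phi(d)>0$. Write $x=x_\phi$, so that $\sqrt{\log n}\le x\lesssim\log^3n$. Choose an admissible $k=(s^*+o(1))N$. Then $\kappa=k(N-k)/N$ satisfies $l\kappa\sim u_n^{-2}$ and $\kappa\asymp\sqrt n\log^3n$.

*The pilot interval.* Let $\xi$ be an independent copy of $\phi(\mu+\epsilon_1)$. Let $z$ be the conditional probability, given the pilot sample, that $\xi$ falls in the pilot interval. The empirical distribution function of the pilot values is uniformly consistent, at a rate that does not depend on their law. Together with Chebyshev's inequality, this shows that the following hold with probability tending to one:

- for $e=1$: $z\ge1-o(1)$ and $R\le\sigma\log n$, where the second bound uses $\mathbb ER^2\le2q\sigma^2$;
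- for $e=\lceil q/4\rceil$: $z\ge1/3$ and $R\le6\sigma$.

We use the first choice if $b=\infty$ and the second otherwise, and we condition on such a pilot sample. The function $\psi$ is nondecreasing and maps the pilot interval into $[-1/2,1/2]$. Hence
$$\delta:=\mathbb E\psi(\xi+D)-\mathbb E\psi(\xi)\ge z\min\{D/R,1/2\},$$
where $D/0=\infty$.

*A sufficient condition.* Let $\bar v^2$ be an upper bound for all $\operatorname{Var}V_a$. The means $\mathbb EV_a$ step up by $\delta$ at an index $(s^*+o(1))N$, with at most one intermediate value. Therefore
$$|C_k|\ge(1-o(1))\delta\kappa-O_{\mathbb P}(\bar v\sqrt\kappa).$$
The variable $W=\sum_a(V_a-\mathbb EV_a)^2$ has mean at most $N\bar v^2$ and variance at most $4N\bar v^2$. So $\sqrt W\le\sqrt N\bar v+O_{\mathbb P}(1)$. Since $\hat v\le\delta+\sqrt{W/(N-1)}$, the right side of (2) is at most
$$o(\delta\kappa)+(1+o(1))\,\bar v\sqrt{2x\kappa}+O_{\mathbb P}(x).$$
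As $x\to\infty$, it suffices to show that for some fixed $\eta'>0$
$$\delta\ge(1+\eta')\,\bar v\sqrt{2x/\kappa}\qquad\text{and}\qquad \frac x{\kappa\delta}\to0. \tag{15}$$

*Verification.* If $D/R>1/2$, then $\delta\ge1/6$, and (15) holds with $\bar v=1$.

Otherwise $\delta\ge zD/R\gtrsim\sqrt{x/n}/\log n$. This gives $x/(\kappa\delta)\lesssim\sqrt x/\log^2n\to0$. For the first part of (15) there are two cases.

- If $b=\infty$, we may take $\bar v=\sigma/(R\sqrt l)$, because $\psi$ has Lipschitz constant $1/R$. Then $\bar v\sqrt{2x/\kappa}\sim\sigma u_n\sqrt{2x}/R$, while $\delta\ge(1-o(1))D/R$.
- If $b<\infty$, (F2) allows $\bar v=\Lambda_b/(18\sqrt l)$. Then $\bar v\sqrt{2x/\kappa}\sim\Lambda_bu_n\sqrt{2x}/18$, while $\delta\ge D/(18\sigma)$.

In both cases (14) and $\Lambda>\Lambda_b$ give (15). ∎

It remains to show that every spike above the boundary triggers (3) or has a large contrast. Put $\Lambda=(1+\eta/2)\Lambda_b$. Let $d\in\mathcal D(h_n,w)$, let $h=\|d\|_\infty$, and let $t_0$ be a maximizer of $|d|$.

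If $\omega_{2^{-j_n}}(d)>2\exp(-\log^2n)$, then (13) shows that (3) occurs with probability tending to one. If a dyadic increment at some level $j\le j_n$ satisfies (14) with $\sigma=L2^{-j\alpha}$, then Lemma 6.3 applies. Suppose that neither happens.

Choose $j$ with $2^{-j}\le w/\sqrt{\log n}<2^{1-j}$, and put $t=2^{-j}\lfloor2^jt_0\rfloor$. Summing increments along the dyadic approximations of $t_0$ gives
$$|d(t_0)-d(t)|\lesssim e^{-\log^2n}+u_n\sum_{j'>j}2^{-j'\alpha}\sqrt{j'+\sqrt{\log n}}=o(h_n^*).$$
Thus $|d(t)|=(1-o(1))h$. Choose an admissible radius $r\sim(1+\alpha)w/(2\alpha)$ at level $j$. This is possible because $w2^j\asymp\sqrt{\log n}$.

*Interior spikes.* Suppose that $[t-r,t+r]\subset[0,1]$. The second contrast in (1) satisfies
$$|\phi(d)|\ge h\Big(1-\frac w{2r}-o(1)\Big)=\frac{(1-o(1))h}{1+\alpha}.$$
By Minkowski's inequality and E3), we may take $\sigma=Lr^\alpha/(1+\alpha)$. Also $x_\phi\le(1+o(1))\log(1/w)$. Hence, for large $n$,
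$$\frac{|\phi(d)|}{\sigma u_n\sqrt{2x_\phi}}\ge(1-o(1))\frac h{h_n^*}\ge\Lambda ,$$
and Lemma 6.3 applies.

*Spikes at an endpoint.* Suppose that $t$ is within distance $r$ of $0$ or $1$. Use an admissible radius in $[2w,3w]$ instead. Then $|I|\ge2w$, so $|\phi(d)|\ge h/3$, and we may take $\sigma=L(3w)^\alpha$. Here $x_\phi\le\log(1+q)+\sqrt{\log n}=o(\log n)$. So (14) holds for large $n$.

*Brownian errors.* The chaining and endpoint arguments apply with $\alpha=1/2$ and $L=1$. In the interior take $r\sim3w/2$. The contrast has variance exactly $r/6\sim w/4$, and $|\phi(d)|\ge(2/3-o(1))h$. The ratio in the last display is then at least $(1-o(1))h/h_n^B$, and Lemma 6.3 applies again. ∎
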